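# Raising the Lower Bound on Probabilities of Causation by Merging Datasets with Mismatched Treatment Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of Causation describe how a treatment acts on individuals, and a randomized trial only bounds them. An external dataset that records the outcome and a covariate, but not the treatment, can reduce the upper bound on the Probability of Necessity and Sufficiency. It never raises the lower bound, even if it assigns the treatment at a different rate from the trial. We ask what happens when several external datasets differ *from one another* in this rate, and show that the lower bound can then rise. For two datasets we give its sharp value in closed form, for covariates of any cardinality. We then determine how far it can rise. With independent covariates, no number of datasets can rule out a nonnegative correlation between the potential outcomes. Conversely, every counterfactual law with nonnegative correlation is point identified by some pair of datasets, however small their mismatch. When each covariate is only weakly associated with the outcome, as in genomics, the limit is instead a bivariate normal probability governed by the odds ratio of the extreme treatment rates.

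## 1 Introduction

Courts, regulators and physicians often need to know whether an exposure was responsible for an outcome. The Probabilities of Causation (Pearl 2009) formalize this question. Under randomization they are all determined by the Probability of Necessity and Sufficiency (PNS), which a trial confines to an interval (Tian and Pearl 2000). The lower end of that interval is what a claimant can prove. It is attained by a *monotone* treatment, one that acts in the same direction on everyone it affects.

Covariates recorded together with the treatment can move both ends of the interval (Dawid, Musio, and Murtas 2017). Covariates recorded in a separate dataset, without the treatment, behave differently. Gresele et al. (2022, Proposition 4) showed for binary variables that such a dataset cannot falsify the monotone model; see also Sani, Mastakouri, and Janzing (2023). Sani and Mastakouri (2023) obtained symbolic bounds for a covariate of any cardinality. They also let the external treatment rate differ from that of the trial by a parameter $\delta_X$. Their upper bound depends on the external dataset and on $\delta_X$, while their lower bound depends on neither.

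Consider a drug suspected of causing an adverse event. Besides the trial, we have two registries. One tabulates the event against a genetic variant, and the other against a second, unlinked variant. Neither records who took the drug, but it was given to 80% of the first population and 20% of the second. Each registry alone is useless for the lower bound, and the two have no covariate in common. We ask: "Can the mismatch between external datasets itself prove causation, and if so, how much?"

General programs for fusing datasets give numerical answers for individual instances (Zeitler and Silva 2022; Zaffalon et al. 2023; Duarte et al. 2024). Xie and Li (2026) merge covariate-specific datasets by linear programming, but each of their datasets records the treatment. To our knowledge, no earlier work gives a symbolic improvement of the lower bound in our setting, or determines the largest improvement possible.

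**Structure and Contributions** §2 and §3 fix notation and recall the existing bounds. §4.1 gives the sharp lower bound for two external datasets (Theorem 2). §4.2 characterizes the counterfactual laws that any number of datasets can identify (Theorem 3) and quantifies the effect of dependence between two covariates (Theorem 4). §4.3 finds the corresponding limit for weak covariates (Theorem 5), and §4.4 treats observed confounding. §5 discusses the assumptions. Proofs are in the Appendix.

## 2 Preliminaries

We work with structural causal models (Pearl 2009). The treatment $X$ and outcome $Z$ are binary, and $Z_x$ is the outcome under $do(X=x)$. The covariates $Y=(Y_1,\dots,Y_k)$ take finitely many values and are not descendants of $X$. Values of probability zero are discarded. We write
$$f_x(y)=P(Z_x=1\mid Y=y),\qquad f=(f_1,f_0),\qquad u_+=\max\{u,0\}.$$
Every conditional law of $(Z_1,Z_0)$ given $Y$ arises from some structural causal model. We omit the arguments of functions of $Y$ inside expectations. The standard normal distribution function is $\Phi$.

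## 3 Probabilities of Causation

The quantity of interest is
$$PNS=P(Z_1=1,\ Z_0=0).$$
The *target* dataset is a randomized trial recording $(X,Z)$. It identifies $p_{1x}=P(Z_x=1)$, which we assume lies in $(0,1)$, and $p_{00}=1-p_{10}$. These numbers and the PNS determine the law of $(Z_1,Z_0)$. In particular,
$$\operatorname{Cov}(Z_1,Z_0)=p_{11}p_{00}-PNS, \tag{1}$$
and the Probability of Necessity is $PN=PNS/p_{11}$. The sharp bounds from the trial alone (Tian and Pearl 2000) are
$$(p_{11}-p_{10})_+\le PNS\le\min\{p_{11},p_{00}\}. \tag{2}$$
If $f$ is known, applying (2) within strata gives the sharp bounds of Dawid, Musio, and Murtas (2017):
$$E(f_1-f_0)_+\le PNS\le E\min\{f_1,1-f_0\}. \tag{3}$$

## 4 Merging Target and External Datasets

We take the setting of Sani and Mastakouri (2023, Theorem 3), with $k$ external datasets in place of one.

- The pair $f$ and the law of $Y$ are the same in all datasets, and the law of $Y$ is known. For independent covariates it is the product of the observed marginals.
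- In external dataset $j$, the treatment is independent of $(Y,Z_1,Z_0)$ and has known prevalence $\pi_j\in(0,1)$.
- External dataset $j$ records only $(Y_j,Z)$. We denote its law by $P^j$ and put $g_j(y)=P^j(Z=1\mid Y_j=y)$.

A pair $f$ with values in $[0,1]$ is *compatible* with the data if
$$Ef_x=p_{1x}\quad(x=0,1),\qquad E[\pi_jf_1+(1-\pi_j)f_0\mid Y_j]=g_j\quad(j=1,\dots,k). \tag{4}$$
We assume that a compatible pair exists. By (3) and convexity, the identified set for the PNS is the interval $[L,U]$, where
$$L=\min_{f\text{ compatible}}E(f_1-f_0)_+,\qquad U=\max_{f\text{ compatible}}E\min\{f_1,1-f_0\}.$$

Our first observation extends the known negative results to any number of datasets with a common prevalence.

**Lemma 1.** *For every $\pi\in[0,1]$ there is a monotone model that reproduces the trial and whose external laws $\tilde P^j$ satisfy*
$$\mathrm{KL}(\tilde P^j\,\|\,P^j)\le\frac{(\pi_j-\pi)^2}{\pi_j(1-\pi_j)}\qquad(j=1,\dots,k).$$
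*In particular, if $\pi_1=\dots=\pi_k$, then $L=(p_{11}-p_{10})_+$.*

Any improvement must therefore come from differences among the $\pi_j$.

### 4.1 Merging Two Mismatched Datasets

For a set $A$ of values of $Y_1$ and a set $B$ of values of $Y_2$, define
$$D(A,B)=P^1(Z=1,\,Y_1\in A)-P^2(Z=1,\,Y_2\in B)-P(Y_1\in A,\,Y_2\notin B).$$

**Theorem 2.** *Let $k=2$ and $\pi_1>\pi_2$. For any cardinalities and any joint law of $(Y_1,Y_2)$, the sharp lower bound on the PNS is*
$$L=\frac{\max_{A,B}D(A,B)}{\pi_1-\pi_2}. \tag{5}$$
*If $Y_1$ and $Y_2$ are independent, the maximum is attained at sets of the form $A=\{g_1>a\}$ and $B=\{g_2<b\}$.*

Formula (5) contains both classical lower bounds. Taking both sets empty gives $0$, and taking both sets full gives $p_{11}-p_{10}$, the two terms in (2). When $Y_1=Y_2$, it reduces to the lower bound in (3).

The quantity $D$ comes from the classical marginal problem. Functions $g_1,g_2$ with equal means are the conditional means of a single $[0,1]$-valued function exactly when $D(A,B)\le0$ for all $A,B$ (Kellerer 1961). Theorem 2 says that the largest violation of this criterion, per unit of mismatch, is exactly the amount of causation that the data prove.

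**Example.** Let $Y_1,Y_2$ be independent fair bits, and let $p_{11}=0.55$ and $p_{10}=0.45$. Suppose the registries report the following.

| Dataset | $\pi_j$ | $g_j(0)$ | $g_j(1)$ |
|---|---|---|---|
| $j=1$ | 0.8 | 0.16 | 0.90 |
| $j=2$ | 0.2 | 0.10 | 0.84 |

The trial alone gives $[0.10,0.55]$. With either registry, Theorem 3 of Sani and Mastakouri gives $[0.10,0.30]$. With both, $D(\{1\},\{0\})=0.45-0.05-0.25=0.15$, and the interval becomes $[0.25,0.30]$. Both endpoints are attained in (3) by the compatible pair $f$ with values $(1,1),(1,0),(0.2,0.8),(0,0)$ at $y=11,10,01,00$. Thus the drug causes the event in at least 25% of the population and prevents it in at least 15%.

### 4.2 Merging Any Number of Datasets

One might expect that enough datasets could identify any value allowed by (2). The next theorem gives the exact range.

**Theorem 3.**

*(a) If $Y_1,\dots,Y_k$ are independent, then for any $k$, any cardinalities and any prevalences,*
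$$L\le p_{11}p_{00}.$$

*(b) Let $0<\beta<\alpha<1$ and $(p_{11}-p_{10})_+\le\theta\le p_{11}p_{00}$. There are two external datasets with prevalences $\alpha$ and $\beta$ for which $L=U=\theta$. Their covariates are independent and take at most three and two values, respectively.*

*Hence a law of $(Z_1,Z_0)$ can be point identified by external datasets with independent covariates if and only if $\operatorname{Cov}(Z_1,Z_0)\ge0$.*

With a common prevalence, Lemma 1 shows that only monotone laws can be identified. Any mismatch at all enlarges this class to every nonnegatively correlated law, and further datasets do not enlarge it again. Nonnegative dependence between potential outcomes is sometimes assumed in order to narrow bounds (Lu, Ding, and Dasgupta 2018). Part (a) shows that merging of this kind can never refute that assumption.

There is also a consequence for the legal standard $PN>1/2$. A trial establishes it only when the relative risk exceeds 2. Suitable external datasets can establish it at any relative risk, provided that $p_{10}<1/2$. When $p_{10}\ge1/2$, no collection with independent covariates can.

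For two dependent covariates, the ceiling rises by their strong mixing coefficient (Rosenblatt 1956),
$$\kappa=\max_{A,B}\big[P(Y_1\in A,Y_2\in B)-P(Y_1\in A)P(Y_2\in B)\big].$$

**Theorem 4.** *Let $k=2$ and $\pi_1>\pi_2$. Then $L\le p_{11}p_{00}+\kappa$. For every joint law of two nonconstant covariates and every such pair of prevalences, there are target and external data for which equality holds.*

### 4.3 Merging Datasets With Weak Covariates

The construction in Theorem 3(b) uses highly predictive covariates. Sani and Mastakouri propose genetic variants as covariates, and these are typically numerous and individually weak. Call a collection of external datasets *$\eta$-weak* if $\max g_j-\min g_j\le\eta$ for every $j$.

Let $(N_1,N_0)$ be standard bivariate normal with correlation $r$, and choose $z_x$ with $P(N_x>z_x)=p_{1x}$. Define
$$\Lambda(r)=P(N_1>z_1,\ N_0\le z_0).$$
This function decreases from $\Lambda(0)=p_{11}p_{00}$ to $\Lambda(1)=(p_{11}-p_{10})_+$ (Slepian 1962).

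**Theorem 5.** *Fix $p_{11},p_{10}$ and $0<\beta<\alpha<1$, and put*
$$\rho=\frac{\alpha(1-\beta)}{\beta(1-\alpha)},\qquad r=\frac{2\sqrt\rho}{1+\rho}.$$
*There is a constant $K$, depending only on $p_{11},p_{10},\alpha,\beta$, such that the following hold for all $\eta\in(0,1]$.*

*(a) Every $\eta$-weak collection with independent covariates and prevalences in $[\beta,\alpha]$ satisfies $L\le\Lambda(r)+K\eta$.*

*(b) Some such collection, with binary covariates, satisfies $\Lambda(r)-K\eta\le L\le U\le\Lambda(r)+K\eta$.*

The constant does not depend on the number of datasets or on the laws of the covariates. No Gaussian or additive model is assumed for the outcome.

So arbitrarily weak covariates can still refute monotonicity, but now the size of the mismatch matters. For $p_{11}=p_{10}=1/2$,
$$\Lambda(r)=\frac1{2\pi}\arcsin\frac{\rho-1}{\rho+1}.$$
This is about $0.172$ for prevalences $0.8$ and $0.2$, and about $0.032$ for prevalences $0.55$ and $0.45$. Strong covariates can reach $0.25$ in both cases.

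### 4.4 Merging Observational Datasets

**Remark 6.** Suppose that every dataset records a discrete confounder $C$ with a common law, and that our assumptions hold within each level $c$, with prevalences $\pi_j(c)$. The constraints and the objective then separate over levels. Hence $L=\sum_cP(c)L_c$, and the results above apply to each $L_c$. For two datasets, $L_c$ is given by Theorem 2 when $\pi_1(c)\ne\pi_2(c)$, exchanging the datasets if needed, and by Lemma 1 otherwise.

## 5 Discussion and Future Work

**Knowing the prevalences** Averaging (4) gives $P^j(Z=1)=\pi_jp_{11}+(1-\pi_j)p_{10}$, an identity also used by Sani and Mastakouri. When $p_{11}\ne p_{10}$ it determines $\pi_j$, so (5) requires no sensitivity parameter.

**Knowing the covariate law** Some knowledge of the joint law of $Y$ is necessary. By Lemma 1, each dataset separately is compatible with the monotone law of $(Z_1,Z_0)$. If the dependence among the $Y_j$ were unrestricted, we could make them conditionally independent given $(Z_1,Z_0)$ and obtain one monotone model for all the data.

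**Finite samples** Let $\delta=\pi_1-\pi_2$ be known. For fixed $A$ and $B$, samples of $n$ records per dataset estimate the valid bound $D(A,B)/\delta$ with standard error at most $1/(\delta\sqrt{2n})$. This dependence on $\delta$ is unavoidable. By Lemma 1 with $\pi=\pi_2$ and Pinsker's inequality, no test of monotonicity has power exceeding its level by more than $\delta\sqrt{n/(2\pi_1(1-\pi_1))}$. Errors in the invariance assumptions are likewise amplified by $1/\delta$ in (5).

**Open problems** We do not give a closed form for $U$ when $k=2$, or for $L$ when $k\ge3$. Both are values of linear programs. We also leave open the analogue of Theorem 3 for treatments with three or more arms.

**Conclusion** Differences in treatment assignment between external datasets carry counterfactual information. They can raise a lower bound that no collection with a common treatment rate can move. With independent covariates, the bound can rise as far as the value at which the potential outcomes are independent, and no further.

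## References

Bentkus, V. 2005. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49: 311–323.

Chow, C. K. 1961. On the characterization of threshold functions. *Proc. Symp. Switching Circuit Theory and Logical Design*, 34–38.

Dawid, A. P.; Musio, M.; and Murtas, R. 2017. The probability of causation. *Law, Probability and Risk* 16: 163–179.

Duarte, G.; Finkelstein, N.; Knox, D.; Mummolo, J.; and Shpitser, I. 2024. An automated approach to causal inference in discrete settings. *J. Amer. Statist. Assoc.* 119.

Esary, J. D.; Proschan, F.; and Walkup, D. W. 1967. Association of random variables, with applications. *Ann. Math. Statist.* 38: 1466–1474.

Fishburn, P. C.; Lagarias, J. C.; Reeds, J. A.; and Shepp, L. A. 1990. Sets uniquely determined by projections on axes I. *SIAM J. Appl. Math.* 50: 288–306.

Gresele, L.; von Kügelgen, J.; Kübler, J. M.; Kirschbaum, E.; Schölkopf, B.; and Janzing, D. 2022. Causal inference through the structural causal marginal problem. *ICML*. arXiv:2202.01300.

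Gutmann, S.; Kemperman, J. H. B.; Reeds, J. A.; and Shepp, L. A. 1991. Existence of probability measures with given marginals. *Ann. Probab.* 19: 1781–1797.

Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56: 13–20.

Kellerer, H. G. 1961. Funktionen auf Produkträumen mit vorgegebenen Marginal-Funktionen. *Math. Ann.* 144: 323–344.

Lu, J.; Ding, P.; and Dasgupta, T. 2018. Treatment effects on ordinal outcomes: causal estimands and sharp bounds. *J. Educ. Behav. Stat.* 43: 540–567.

Matulef, K.; O'Donnell, R.; Rubinfeld, R.; and Servedio, R. A. 2010. Testing halfspaces. *SIAM J. Comput.* 39: 2004–2047.

Pearl, J. 2009. *Causality*. 2nd ed. Cambridge University Press.

Rosenblatt, M. 1956. A central limit theorem and a strong mixing condition. *Proc. Natl. Acad. Sci.* 42: 43–47.

Sani, N.; and Mastakouri, A. A. 2023. Tightening bounds on probabilities of causation by merging datasets. arXiv:2310.08406.

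Sani, N.; Mastakouri, A. A.; and Janzing, D. 2023. Bounding probabilities of causation through the causal marginal problem. arXiv:2304.02023.

Slepian, D. 1962. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41: 463–501.

Tian, J.; and Pearl, J. 2000. Probabilities of causation: bounds and identification. *Ann. Math. Artif. Intell.* 28: 287–313.

Watson, G. S. 1955. Serial correlation in regression analysis I. *Biometrika* 42: 327–341.

Xie, Y.; and Li, A. 2026. Bounding probabilities of causation with partial causal diagrams. arXiv:2602.14503.

Zaffalon, M.; Antonucci, A.; Cabañas, R.; and Huber, D. 2023. Approximating counterfactual bounds while fusing observational, biased and randomised data sources. *Int. J. Approx. Reason.* 162.

Zeitler, J.; and Silva, R. 2022. The causal marginal polytope for bounding treatment effects. arXiv preprint.

---

# Appendix

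Auxiliary lemmas are stated where they are first needed and proved in Section F.

## A Proof of Lemma 1

Take a compatible $f$, and put $d=f_1-f_0$ and $F=\pi f_1+(1-\pi)f_0$. If $Ed\ge0$, choose $\lambda\in[0,1]$ so that $\tilde d=\lambda d_+$ has mean $Ed$. If $Ed<0$, do the same with $\tilde d=\lambda\min\{d,0\}$. Define
$$\tilde f_1=F+(1-\pi)\tilde d,\qquad\tilde f_0=F-\pi\tilde d.$$
At each $y$, $\tilde d$ lies between $0$ and $d$. So $\tilde f$ lies on the segment from $(F,F)$ to $f$ and has values in $[0,1]$. Its means are $p_{11}$ and $p_{10}$. Since $\tilde d$ has one sign, coupling the potential outcomes through a common uniform variable gives a monotone model.

In dataset $j$, the risks given $Y$ under the two models are $G=F+(\pi_j-\pi)d$ and $\tilde G=F+(\pi_j-\pi)\tilde d$. Thus $|G-\tilde G|\le|\pi_j-\pi||d|$. Also
$$G(1-G)=\pi_jf_1(1-f_1)+(1-\pi_j)f_0(1-f_0)+\pi_j(1-\pi_j)d^2\ge\pi_j(1-\pi_j)d^2.$$
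The divergence of $\mathrm{Bernoulli}(\tilde G)$ from $\mathrm{Bernoulli}(G)$ is zero when $d=0$. Otherwise it is at most $(G-\tilde G)^2/(G(1-G))$, which is at most the stated bound. Averaging over $Y$ and marginalizing to $(Y_j,Z)$ proves the lemma. ∎

## B Proof of Theorem 2

Write $\alpha=\pi_1$, $\beta=\pi_2$ and $\delta=\alpha-\beta$. We identify $A$ and $B$ with the events $\{Y_1\in A\}$ and $\{Y_2\in B\}$. For a pair $f$, put
$$F=\alpha f_1+(1-\alpha)f_0,\qquad G=\beta f_1+(1-\beta)f_0.$$

### B.1 Validity of the Bound

For compatible $f$ we have $D(A,B)=E[F1_A]-E[G1_B]-P(A\cap B^c)$. Since $F-G=\delta(f_1-f_0)$,
$$D(A,B)=\delta E[(f_1-f_0)1_{A\cap B}]-E[(1-F)1_{A\cap B^c}]-E[G1_{A^c\cap B}]\le\delta E(f_1-f_0)_+. \tag{6}$$
Hence $\max D\le\delta L$.

### B.2 Sharpness of the Bound

For real $s,t$ and $c\ge0$, define
$$H_c(s,t)=\max\{0,\ \ s-t,\ \ \alpha s-\beta t-c,\ \ (1-\alpha)s-(1-\beta)t\}.$$
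Split a real number as $s=s^-+s^\circ+s^+$, where $s^-=\min\{s,0\}$, $s^+=(s-1)_+$ and $s^\circ\in[0,1]$. Each of the three parts is nondecreasing in $s$.

**Lemma 7.** *For all real $s,t$,*
$$H_\delta(s,t)\ge H_0(s^-,t^-)+(s^\circ-t^\circ)_++H_0(s^+,t^+).$$

The number $\delta L$ is the minimum of $\delta P(Z_1=1,Z_0=0)$ over conditional laws of $(Z_1,Z_0)$ given $Y$, subject to $E[F\mid Y_1]=g_1$ and $E[G\mid Y_2]=g_2$. The trial constraints can be omitted: as $\alpha\ne\beta$, the means of $F$ and $G$ determine those of $f_1$ and $f_0$.

This linear program is feasible and bounded. With multipliers $s=s(Y_1)$ and $t=t(Y_2)$, its Lagrangian is
$$E[sg_1]-E[tg_2]-E\big[(\alpha s-\beta t)Z_1+((1-\alpha)s-(1-\beta)t)Z_0-\delta Z_1(1-Z_0)\big].$$
The maximum of the last integrand over the four values of $(Z_1,Z_0)$ is $H_\delta(s,t)$. By duality, there are $s,t$ with
$$\delta L=E[sg_1]-E[tg_2]-EH_\delta(s,t). \tag{7}$$

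Because a compatible pair exists, all functions $u(Y_1)$ and $v(Y_2)$ satisfy
$$E[ug_1]-E[vg_2]=E[uF-vG]\le EH_0(u,v). \tag{8}$$
Apply Lemma 7 in (7), and then apply (8) to $(s^-,t^-)$ and to $(s^+,t^+)$. This gives
$$\delta L\le E[s^\circ g_1]-E[t^\circ g_2]-E(s^\circ-t^\circ)_+=\int_0^1D(\{s^\circ>w\},\{t^\circ>w\})\,dw\le\max D.$$
This proves (5).

Now let the covariates be independent. For fixed $B$, $D(A,B)$ equals $E[(g_1-P(B^c))1_A]$ plus a constant. So in a maximizing pair we may replace $A$ by $\{g_1>P(B^c)\}$. With this $A$ fixed, $D(A,B)$ equals $E[(P(A)-g_2)1_B]$ plus a constant, so we may then replace $B$ by $\{g_2<P(A)\}$. ∎

## C Proof of Theorem 3

Given real functions $s_j$ of $Y_j$, called *scores*, put
$$W_1=\sum_j\pi_js_j(Y_j),\qquad W_0=\sum_j(1-\pi_j)s_j(Y_j). \tag{9}$$
By (4), every compatible $f$ satisfies
$$E[W_1f_1+W_0f_0]=\sum_jE[s_jg_j]. \tag{10}$$

### C.1 Proof of Part (a)

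Gutmann et al. (1991) showed that a bounded function with given marginals can be chosen monotone. Here we need two functions that are monotone in the *same* orderings of the covariates.

Let $f$ minimize $\frac12E[f_1^2+f_0^2]$ among compatible pairs. The objective is convex and all constraints are affine, so Lagrange multipliers exist for the equalities (4). That is, there are scores $s_j$ and constants $\tau_x$ such that $f$ minimizes
$$\sum_{x=0,1}E\big[\tfrac12f_x^2-(W_x-\tau_x)f_x\big]$$
over all pairs with values in $[0,1]$. Therefore $f_x=\min\{1,(W_x-\tau_x)_+\}$.

All coefficients in (9) are positive. So $f_1$ and $f_0$ are both coordinatewise nondecreasing functions of the independent real variables $s_j(Y_j)$. Harris's inequality states that any two such bounded functions have nonnegative covariance (Harris 1960; Esary, Proschan, and Walkup 1967). Since $(f_1-f_0)_+\le f_1(1-f_0)$,
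$$L\le E[f_1(1-f_0)]\le p_{11}-p_{11}p_{10}=p_{11}p_{00}.$$

### C.2 Proof of Part (b)

The next lemma adapts the uniqueness argument for threshold functions (Chow 1961; Fishburn et al. 1990).

**Lemma 8.** *Suppose that $f$ is compatible and that, for some scores and constants $\tau_1,\tau_0$, we have $f_x=1$ on $\{W_x>\tau_x\}$ and $f_x=0$ on $\{W_x<\tau_x\}$ for $x=0,1$. Then every compatible $f'$ has $f'_x=f_x$ on $\{W_x\ne\tau_x\}$.*

Put $q=1-\theta/p_{11}$. The assumptions on $\theta$ give $p_{10}\le q\le1$ and $p_{11}q\le p_{10}$. Fix $M>(1-\beta)/(1-\alpha)$. Let $Y_1\in\{1,-1,-M\}$ and $Y_2\in\{1,-1\}$ be independent, with
$$P(Y_1=1)=p_{11},\qquad P(Y_1\ne-M)=p_{10}/q,\qquad P(Y_2=1)=q.$$
Take $\pi_1=\alpha$, $\pi_2=\beta$ and $s_j(y)=y$. Since $\alpha>\beta$ and $1-\beta>1-\alpha$, neither $W_1$ nor $W_0$ vanishes, and
$$f_1:=1\{W_1>0\}=1\{Y_1=1\},\qquad f_0:=1\{W_0>0\}=1\{Y_1\ne-M,\ Y_2=1\}.$$
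These functions have means $p_{11}$ and $p_{10}$. Generate the external datasets from $f$. By Lemma 8, $f$ is the only compatible pair. It takes values in $\{0,1\}$, so both sides of (3) equal $P(Y_1=1,Y_2=-1)=p_{11}(1-q)=\theta$.

The last assertion of the theorem follows from (a), (b), (1) and (2). ∎

## D Proof of Theorem 4

We use the notation of Section B. Let $f$ attain $L$, and let $(A,B)$ maximize $D$. By Theorem 2, equality holds in (6). This forces

- $f_1=f_0=1$ on $A\cap B^c$, and $f_1=f_0=0$ on $A^c\cap B$;
- $f_1\ge f_0$ on $A\cap B$, and $f_1\le f_0$ on $A^c\cap B^c$.

Couple the potential outcomes through a common uniform variable, and put $q_{ab}=P(Z_1=a,Z_0=b)$. Then $q_{10}=L$, and
$$q_{10}\le P(A\cap B),\quad q_{01}\le P(A^c\cap B^c),\quad q_{11}\ge P(A\cap B^c),\quad q_{00}\ge P(A^c\cap B).$$
Consequently,
$$\begin{aligned}L-p_{11}p_{00}&=q_{10}q_{01}-q_{11}q_{00}\\&\le P(A\cap B)P(A^c\cap B^c)-P(A\cap B^c)P(A^c\cap B)\\&=P(A\cap B)-P(A)P(B)\le\kappa.\end{aligned}$$

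For equality, choose nonempty proper sets $A,B$ attaining $\kappa$. If $\kappa=0$, any such sets will do. Generate the data from $f_1=1_A$ and $f_0=1_{B^c}$. Then $p_{11}p_{00}=P(A)P(B)$, and (6) gives $L\ge D(A,B)/\delta=P(A\cap B)=p_{11}p_{00}+\kappa$. ∎

## E Proof of Theorem 5

We first find a compatible threshold model. We then show that weak associations force its scores to be small, so that a normal approximation applies. Constants in $O(\cdot)$ depend only on $p_{11},p_{10},\alpha,\beta$.

### E.1 Auxiliary Statements

**Lemma 9.** *If some compatible pair takes all its values in $(0,1)$, then there are centered scores $s_j$ and constants $\tau_1,\tau_0$ such that the following pair is compatible:*
$$f_1=\Phi\Big(\frac{W_1-\tau_1}{\alpha}\Big),\qquad f_0=\Phi\Big(\frac{W_0-\tau_0}{1-\alpha}\Big).$$

For threshold functions of uniform bits, it is known that small marginal effects force small weights (Matulef et al. 2010). We need a version that is uniform over the laws of the summands.

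**Lemma 10.** *Let $S$ be the sum of a nondegenerate centered normal variable and finitely many centered variables, each supported in an interval of length $h>0$, all independent. Put $\sigma^2=\operatorname{Var}S$ and $\gamma=P(t<S\le t+h)$. If $P(S\le t)\ge m$, $P(S>t+h)\ge m$ and $\gamma\le m^4/64$ for some $m>0$, then*
$$h/\sigma\le8\gamma/m^2.$$

**Lemma 11.** *Let $(V_1,V_0)$ be the sum of a centered, possibly degenerate, normal vector and finitely many centered vectors with coordinates bounded by $\varepsilon$ in absolute value, all independent. Suppose that $V_1,V_0$ have variance $1$ and correlation $c\ge r$, and that $|P(V_x>v_x)-p_{1x}|\le\varepsilon$ for $x=0,1$. Then*
$$P(V_1>v_1,\ V_0\le v_0)\le\Lambda(r)+O(\varepsilon).$$
*If $c=r$, this probability equals $\Lambda(r)+O(\varepsilon)$.*

Below we write $o_j=\pi_j/(1-\pi_j)$, $o_+=\alpha/(1-\alpha)$ and $o_-=\beta/(1-\beta)$. Thus $r=2\sqrt{o_+o_-}/(o_++o_-)$.

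### E.2 Proof of Part (a)

Put $m=\frac12\min\{p_{11},1-p_{11},p_{10},p_{00}\}$ and $\omega=\min\{\beta,1-\alpha\}$. We may assume $\eta/\omega\le m^4/64$, since otherwise the claim holds with $K=64/(\omega m^4)$.

*Step 1: reduction to interior data.* Take a compatible $f$ and replace $f_x$ by $(1-\lambda)f_x+\lambda p_{1x}$, where $0<\lambda<1$. The new pair has values in $(0,1)$ and generates $\eta$-weak data with the same trial. Suppose the claim holds for these data. As $\lambda\to0$, their minimizing pairs have a subsequential limit. That limit is compatible with the original data and obeys the same bound. We may therefore assume that Lemma 9 applies.

Let $N$ be standard normal and independent of $Y$, and define
$$R_1=W_1+\alpha N,\qquad R_0=W_0+(1-\alpha)N,\qquad Z_x=1\{R_x>\tau_x\}.$$
This model is compatible, so $L\le P(R_1>\tau_1,\,R_0\le\tau_0)$.

*Step 2: the scores are small.* Fix $x$, and let $\xi_j$ be the $j$th summand of $W_x$. Let $h$ be the largest of the ranges $\max\xi_j-\min\xi_j$, attained at $j=i$. Suppose $h>0$. Let $y^+$ and $y^-$ maximize and minimize $s_i$, and put $S=R_x-\xi_i$ and $t=\tau_x-\xi_i(y^+)$. By independence,
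$$P(Z_x=1\mid Y_i=y^+)=P(S>t),\qquad P(Z_x=1\mid Y_i=y^-)=P(S>t+h).$$
Let $\gamma$ be the difference of these probabilities. The corresponding difference for $Z_{1-x}$ is nonnegative, because $R_{1-x}$ also increases with $s_i$. Hence (4) gives
$$\omega\gamma\le g_i(y^+)-g_i(y^-)\le\eta,$$
and so $\gamma\le m^4/64\le m$. Since $P(S>t+h)\le p_{1x}\le P(S>t)$, we obtain
$$P(S>t+h)\ge p_{1x}-\gamma\ge m,\qquad P(S\le t)\ge1-p_{1x}-\gamma\ge m.$$
Lemma 10 now yields, for every $j$,
$$|\xi_j|\le h\le\varepsilon\sqrt{\operatorname{Var}R_x},\qquad\text{where }\varepsilon=\frac{8\eta}{\omega m^2}.$$
This also holds if $h=0$.

*Step 3: the correlation is at least $r$.* This step is Cassels' inequality (see Watson 1955). Each independent summand of $(R_1,R_0)$, including the normal one, has the form $(o\zeta,\zeta)$ with a constant $o\in[o_-,o_+]$. Summing over the summands,
$$\operatorname{Cov}(o_+R_0-R_1,\ R_1-o_-R_0)=\sum(o_+-o)(o-o_-)\operatorname{Var}\zeta\ge0.$$
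Expanding the left side gives
$$(o_++o_-)\operatorname{Cov}(R_1,R_0)\ge\operatorname{Var}R_1+o_+o_-\operatorname{Var}R_0\ge2\sqrt{o_+o_-\operatorname{Var}R_1\operatorname{Var}R_0}.$$

Lemma 11, applied to $V_x=R_x/\sqrt{\operatorname{Var}R_x}$, gives $L\le\Lambda(r)+O(\eta)$.

### E.3 Proof of Part (b)

Let $Y_1,\dots,Y_{2n}$ be independent fair signs. Give the first $n$ datasets prevalence $\alpha$ and the others prevalence $\beta$. With $s_j(y)=y/\sqrt{\pi_j(1-\pi_j)}$,
$$W_1=\sum_j\sqrt{o_j}\,Y_j,\qquad W_0=\sum_jY_j/\sqrt{o_j}.$$
The variances are $n(o_++o_-)$ and $n(o_++o_-)/(o_+o_-)$, and the covariance is $2n$. So the correlation is exactly $r$.

Define $f_x$ to be $1$ on $\{W_x>\tau_x\}$, $0$ on $\{W_x<\tau_x\}$, and a constant in $[0,1]$ on $\{W_x=\tau_x\}$. Choose $\tau_x$ and the constant so that $Ef_x=p_{1x}$, and generate the data from $f$.

By the Berry–Esseen theorem, $W_x$ falls in any interval of length $O(1)$ with probability $O(n^{-1/2})$. Flipping one sign can change $f_x$ only if $|W_x-\tau_x|=O(1)$. Hence the collection is $O(n^{-1/2})$-weak.

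The events $\{W_x=\tau_x\}$ also have probability $O(n^{-1/2})$. By Lemma 8 and (3), both $L$ and $U$ equal $P(W_1>\tau_1,W_0\le\tau_0)+O(n^{-1/2})$. By Lemma 11, applied to the standardized sums, this is $\Lambda(r)+O(n^{-1/2})$. Taking $n$ to be a sufficiently large multiple of $\lceil\eta^{-2}\rceil$ completes the proof. ∎

## F Proofs for Auxiliary Lemmas

**Proof of Lemma 7.** We consider three cases.

*Case I: $s,t>1$.* The right side is $H_0(s-1,t-1)$. For $u,v\ge0$,
$$(1-\alpha)u-(1-\beta)v=(1-\alpha)(u-v)-\delta v\le(u-v)_+,$$
so the fourth entry of $H_0(u,v)$ is redundant. The right side therefore equals $\max\{0,\,s-t,\,\alpha s-\beta t-\delta\}$, which is at most $H_\delta(s,t)$.

*Case II: $s,t<0$.* The right side is $H_0(s,t)$. Its third entry is redundant, because $\alpha s-\beta t=\alpha(s-t)+\delta t\le(s-t)_+$. Its other entries also occur in $H_\delta(s,t)$.

*Case III: all other $s,t$.* One of $s^+,t^+$ is zero, and so is one of $s^-,t^-$. When $uv=0$, we have $H_0(u,v)=(u-v)_+$. So the right side is
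$$(s^--t^-)_++(s^\circ-t^\circ)_++(s^+-t^+)_+.$$
Each difference is zero or has the sign of $s-t$. The sum is therefore $(s-t)_+\le H_\delta(s,t)$. ∎

**Proof of Lemma 8.** By (10) and the trial constraints,
$$\sum_{x=0,1}E[(W_x-\tau_x)(f_x-f'_x)]=0.$$
Both integrands are nonnegative, so both vanish. ∎

**Proof of Lemma 9.** Let $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is continuous on $[0,1]$, and $I'=-\Phi^{-1}$ on $(0,1)$. Let $f$ maximize $\alpha EI(f_1)+(1-\alpha)EI(f_0)$ over the compact set of compatible pairs.

Move from $f$ toward a compatible pair with values in $(0,1)$. Each value of $f$ in $\{0,1\}$ contributes $+\infty$ to the directional derivative, and every other value contributes a finite amount. Hence the maximizer has all its values in $(0,1)$. The Lagrange conditions for (4) then read
$$\alpha\Phi^{-1}(f_1)=W_1-\tau_1,\qquad(1-\alpha)\Phi^{-1}(f_0)=W_0-\tau_0.$$
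The scores can be centered by shifting $\tau_1$ and $\tau_0$. ∎

**Proof of Lemma 10.** We bound $E[S1\{S>t\}]$ from above and from below. The upper bound uses the resampling identity familiar from Stein's method.

Put $J=(t,t+h]$ and $\psi(u)=\min\{1,(u-t)_+/h\}$. For a bounded summand $\xi_j$, let $\xi_j'$ be an independent copy and put $S_j=S-\xi_j+\xi_j'$. As $|S-S_j|\le h$, we have $\psi(S)=\psi(S_j)$ unless $S$ or $S_j$ lies in $J$. By exchangeability and the Lipschitz bound on $\psi$,
$$\begin{aligned}E[\xi_j\psi(S)]&=\tfrac12E[(\xi_j-\xi_j')(\psi(S)-\psi(S_j))]\\&\le h^{-1}E[(\xi_j-\xi_j')^21_J(S)]=h^{-1}E[(\xi_j^2+E\xi_j^2)1_J(S)].\end{aligned}$$
If the normal summand has variance $v$, Gaussian integration by parts shows that it contributes $v\gamma/h$ to $E[S\psi(S)]$. Thus
$$E[S\psi(S)]\le h^{-1}E[Q1_J(S)],\qquad\text{where }Q=v+\sum_j(\xi_j^2+E\xi_j^2).$$
We have $EQ\le2\sigma^2$. Since $|\xi_j|\le h$, we also have $\operatorname{Var}Q\le\sum_jE\xi_j^4\le h^2\sigma^2$. By Cauchy–Schwarz, $E[Q1_J(S)]\le2\sigma^2\gamma+h\sigma\sqrt\gamma$. Finally, $|1\{S>t\}-\psi(S)|\le1_J(S)$ and $E[|S|1_J(S)]\le\sigma\sqrt\gamma$. Hence
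$$E[S1\{S>t\}]\le2\sigma^2\gamma/h+2\sigma\sqrt\gamma. \tag{11}$$

For the lower bound, put $q=P(S>t)\in[m,1-m]$. Since $ES=0$,
$$E[S1\{S>t\}]=E[(S-t)(1\{S>t\}-q)]\ge mE|S-t|.$$
If $h\ge\sigma$, then $E|S-t|\ge mh\ge m\sigma$. If $h<\sigma$, then $ES^4\le3\sigma^4+h^2\sigma^2\le4\sigma^4$, and Hölder's inequality gives $E|S|\ge\sigma^3/(ES^4)^{1/2}\ge\sigma/2$. As $|t|\le E|S-t|$, it follows that $E|S-t|\ge E|S|/2\ge\sigma/4$. Because $m\le1/2$, both cases give
$$E[S1\{S>t\}]\ge m^2\sigma/2.$$
Combining this with (11) and $2\sqrt\gamma\le m^2/4$ yields $m^2/4\le2\gamma\sigma/h$. ∎

**Proof of Lemma 11.** We use the following theorem of Bentkus (2005). Suppose a sum of independent centered vectors $\xi_j\in\mathbb R^d$ has invertible covariance $\Sigma$. Then its probability of lying in any convex set differs from that under $\mathcal N(0,\Sigma)$ by at most an absolute constant times $d^{1/4}\sum_jE\|\Sigma^{-1/2}\xi_j\|^3$.

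A normal summand can be split into arbitrarily many independent, identically distributed parts, so its contribution to this error can be ignored. Also, $\sum_jE\|\Sigma^{-1/2}\xi_j\|^2\le d$. In our setting the error is therefore $O(\varepsilon)$ for either coordinate alone, and $O(\varepsilon/\sqrt{1-c})$ for the pair when $c<1$. In particular,
$$\Phi(v_x)=1-p_{1x}+O(\varepsilon). \tag{12}$$

Since $r<1$, all four quadrants at $(z_1,z_0)$ have positive normal probability. Hence
$$u=\tfrac12\big[\Lambda(r)-(p_{11}-p_{10})_+\big]>0.$$
Put $c_0=\max\{r,\,1-u^3/2\}<1$.

*Case I: $c\le c_0$.* The bivariate estimate and (12) give
$$P(V_1>v_1,\,V_0\le v_0)=\Lambda(c)+O(\varepsilon),$$
and $\Lambda(c)\le\Lambda(r)$. This also proves the assertion for $c=r$.

*Case II: $c>c_0$.* The event $\{V_1>v_1,V_0\le v_0\}$ is contained in
$$\{v_1<V_1\le v_0+u\}\cup\{V_1-V_0>u\}.$$
By the univariate estimate and (12), the first event has probability at most $(p_{11}-p_{10})_++u+O(\varepsilon)$. By Chebyshev's inequality, the second has probability at most $2(1-c)/u^2\le u$. The total is at most $\Lambda(r)+O(\varepsilon)$. ∎
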